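\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tm}{\mathrm{time}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Play}{\mathtt{Play}}

\title{Accurate, Trusted, Human-level Reasoning with a Random Key:\\ Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panigrahy and Sharan showed that every accurate AI system fails on some instance that a human who trusts it can solve. Their instance is built from the code of the system. We determine how much of this limitation remains when the instance is fixed first and the system is then selected by a random key. The human sees the selected code and trusts it, and the system may never give a wrong answer. For the system to solve whatever the human solves, except with probability $\delta$ on each instance, exactly $\lceil 1/\delta\rceil$ keys are needed. For it to also stay within a polynomial of the human's time on halting questions with time limit $T$, the optimal key has $\log\log\log T+\log(1/\delta)\pm O(1)$ bits. The lower bound is a simultaneous diagonalization: one instance slows down many systems at once, although each human trusts only one of them. We also show that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no distribution on systems of length $(\log T)^{O(1)}$ can efficiently follow the proofs of the humans who trust them.
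\end{abstract}

\section{Introduction}

A person who relies on an AI system assumes that its answers are right. Panigrahy and Sharan \cite{PS} showed that this assumption gives the person an advantage over the system. If the system is accurate, there is a halting question that the person can provably answer and the system cannot. With a time limit $T$, there is a question for which the person has a short proof while the system needs $T-O(1)$ steps \cite[Theorems 3.8 and 3.12]{PS}.

These questions are written after the system, and they contain its code. We ask how far the results extend to questions written first. Suppose that a developer has $N$ versions of a system, picks one at random after the benchmark is fixed, and publishes its code. The user trusts the version that was picked. Can a single question give the user an advantage over most versions? We answer this with matching upper and lower bounds. We begin with the task and the systems, following \cite{PS}. Logarithms are to base $2$ unless a base is shown.

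\begin{definition}[Instances and accurate systems]
An \emph{instance} is a pair $x=(P,T)$, where $P$ is a deterministic program without input and the time limit $T\ge2$ is a binary integer or $\infty$. Its answer is `halts' if $P$ halts within the time limit, and `does not halt' otherwise. A \emph{system} $A$ is a deterministic program that answers an instance or abstains, possibly by running forever. It is \emph{accurate} if all its answers are right. We write $\tm(A,x)$ for the number of steps it takes to answer $x$, and set this to $\infty$ if it abstains.
\end{definition}

An upper bound requires a model of the human. Fix a sound theory $S$ that extends Peano arithmetic (PA) and whose proofs can be checked in polynomial time.

\begin{definition}[Truster]
A \emph{truster} is a deterministic program $h$ that receives the code of a system $A$ and an instance $x$. Whenever it outputs an answer, $S$ must prove ``if $A$ is accurate, then this is the answer to $x$''. We write $\tm_h(A,x)\ge 2$ for the number of steps it takes to answer, and set this to $\infty$ if it abstains.
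\end{definition}

A truster may inspect $A$, run it, and search through all proofs. Next we name the two ways in which it can do better than the system. Throughout, $c\ge1$ is a constant and $b$ is any sufficiently large constant, which absorbs the cost of simulation.

\begin{definition}[Defeating and outpacing]
Fix a truster $h$, and suppose that $\tm_h(A,x)<\infty$. The instance $x$ \emph{defeats} $A$ if $\tm(A,x)=\infty$. It \emph{outpaces} $A$ if
\[
\tm(A,x)>|x|^b\cdot\tm_h(A,x)^c .
\]
\end{definition}

In these terms, the results of \cite{PS} say that for a suitable truster every accurate system is defeated by some instance, and outpaced by some instance with a finite time limit. The last definition changes the order in which the two are chosen.

\begin{definition}[Keyed family]
A \emph{keyed family} is a list $A_1,\dots,A_N$ of accurate systems, with a probability distribution on the \emph{keys} $1,\dots,N$. The instance may depend on the whole family. A key $i$ is then drawn, and $A_i$ is compared with a truster who is given $A_i$.
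\end{definition}

The key is public, and the selected system is deterministic and never wrong. Our main result determines how many keys are needed.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] For every instance to defeat the selected system with probability at most $\delta$, exactly $\lceil1/\delta\rceil$ keys are necessary and sufficient.
\item[(ii)] Let $T$ be large and finite, and consider systems of length $(\log T)^{O(1)}$. For every instance with time limit $T$ to outpace the selected system with probability at most $\delta$, the number of keys that is necessary and sufficient is
\[
\frac1\delta\left(\log_c\frac{\log T}{\log\log T}\pm O(1)\right)\ \text{ if }c>1,
\qquad
\Theta\!\left(\frac{\log T}{\delta\log\log T}\right)\ \text{ if }c=1.
\]
\item[(iii)] For every keyed family and every nondecreasing computable function $f$, there is one instance $x$ with $T=\infty$ such that every system $A$ in the family has $\tm_h(A,x)<\infty$ and $\tm(A,x)>f(\tm_h(A,x))$.
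\end{enumerate}
Sufficiency holds for every truster $h$, with a family that depends on $h$. Necessity and part (iii) hold for one explicit truster $h^*$, and hence for every truster that is at least as fast.
\end{theorem}

For $c>1$, the optimal key in (ii) has $\log\log\log T+\log(1/\delta)\pm O(1)$ bits. So the time-bounded limitation of \cite{PS} extends to a growing number of systems at once, but a very short key removes it on each fixed instance with high probability.

The upper bounds come from a simple ladder of systems, each of which imitates the trusters of the earlier ones. The main work is in the lower bound, where the two obvious constructions fail. If a program halts when \emph{some} system says that it does not halt, then the usual argument needs trust in every system. If it halts when \emph{all} of them say so, then trust in one system is enough, but only one system has to abstain. We combine $N!$ programs in a tournament that makes every system slow, each on its own time scale.

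We then give two further limits on what a key can achieve. If the human trusts a second, independently selected system, the best possible failure probability tends to $1/4$ (Section~\ref{sec:second}). If the system must follow proofs that the human hands to it, then even keys of $(\log T)^{O(1)}$ bits do not help, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Section~\ref{sec:proofs}).

\section{Related Work}

\paragraph{Limitations of accurate systems.}
The closest work is \cite{PS}, from which we take the notions of accuracy and trust. The first level of our tournament is their time-bounded diagonal program. Perez-Acle \cite{PA} later gave a linear time lower bound for always-correct checkers of plans with a deadline. Both works construct an instance for one given system. We are not aware of earlier bounds on how many separately trusted systems one instance can defeat or outpace.

\paragraph{Iterated trust.}
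Our ladder adapts the progressions of theories of Turing \cite{Tur} and Feferman \cite{Fef}, in which each theory asserts the consistency or soundness of its predecessor. Yudkowsky and Herreshoff \cite{YH} discuss such chains for agents that build their successors. The ladder interleaves computations as in Levin's universal search \cite{Lev}. What we add is the analysis of a random rung and the proof that this construction is optimal.

\paragraph{Speed-up and hard instances.}
G\"odel \cite{God} and Ehrenfeucht and Mycielski \cite{EM} showed that a stronger theory can shorten proofs by any computable amount. Pudl\'ak \cite{Pud} and Freund and Pakhomov \cite{FP} study proof lengths for finite consistency statements, and Chen, Flum and M\"uller \cite{CFM} study hard sequences for a given algorithm or proof system. Theorem~\ref{thm:main}(iii) is a simultaneous speed-up theorem. One instance works for $N$ different pairs of a system and its truster, and the systems need not be comparable or closed under deduction.

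\paragraph{Randomness and self-reference.}
Reflective oracles \cite{FTC} and logical inductors \cite{GBC} cope with self-reference through random answers or graded beliefs. Our systems use randomness only to select their code. Section~\ref{sec:proofs} uses three standard tools: the table layout of Lamport's one-time signature \cite{Lam}, a hybrid argument \cite{GM}, and the minimax method for building circuits, as in \cite{Imp}. Its conclusion resembles Ko's theorem that P-selective sets have small circuits \cite{Ko}.

\section{Technical Results}

Programs are multitape Turing machines, possibly with hard-wired data. We use two standard facts. A program of length at most $n$, on an input of length at most $n$, can be simulated for $t\ge2$ steps in $n^{O(1)}t\log t$ steps \cite{HS}. By Kleene's recursion theorem, a program can compute in polynomial time its own text, and the text obtained by changing its hard-wired data. We let $a$ be a sufficiently large absolute constant and assume $b\ge2a+2$. For finite $T$ we write $\ell=\log T$, so that $|x|\ge\ell$.

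\subsection{A ladder of systems}

We first prove the upper bounds.

\begin{theorem}\label{thm:ladder}
For every truster $h$ there are accurate systems $B_1,B_2,\dots$, where $B_i$ has length $(|h|+\log i)^{O(1)}$, with the following properties.
\begin{enumerate}
\item Every instance defeats at most one of the systems.
\item Suppose that $T$ is finite and $\ell\ge\max\{|h|,N,3\}$. An instance with time limit $T$ outpaces at most $1+\log_c(\ell/\log\ell)$ of $B_1,\dots,B_N$ if $c>1$, and at most $\ell/\log\ell$ of them if $c=1$.
\end{enumerate}
\end{theorem}

The upper bounds of Theorem~\ref{thm:main} follow by drawing the key uniformly, with $N$ equal to the relevant count divided by $\delta$ and rounded up. This $N$ is at most $\ell$ for large $T$.

\begin{proof}
The systems are given by Algorithm~\ref{alg:ladder}.

\begin{algorithm}[ht]
\caption{The system $B_i$ on input $x=(P,T)$}\label{alg:ladder}
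\begin{algorithmic}[1]
\For{$u=2,4,8,\dots$}
 \State Run $P$ for $\min\{u,T\}$ steps. If it halts, \Return `halts'.
 \State If $u\ge T$, \Return `does not halt'.
 \For{$j=1,\dots,i-1$}
  \State Run $h(B_j,x)$ for $u$ steps. If it answers, \Return that answer.
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Accuracy follows by induction on $i$. Answers from lines 2 and 3 are right. An answer from line 5 is provable in the sound theory $S$ from the accuracy of some $B_j$ with $j<i$, so it is right too.

Fix $x$, and put $\sigma_i=\tm_h(B_i,x)$ and $\mu_i=\min\{T,\sigma_1,\dots,\sigma_{i-1}\}$. If $\mu_i$ is finite, then $B_i$ answers in a round with $u<2\mu_i$. Summing over the rounds gives
\begin{equation}\label{eq:ladder}
\tm(B_i,x)\le(|h|+i+|x|)^a\,\mu_i\log\mu_i .
\end{equation}
Thus if $\sigma_i$ is finite, every later system answers $x$. Only the first system with $\sigma_i<\infty$ can be defeated, which proves the first property.

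For the second property, we have $|h|,i,\log\mu_i\le\ell\le|x|$. So \eqref{eq:ladder} gives $\tm(B_i,x)\le|x|^{2a+1}\mu_i$. If $x$ outpaces $B_i$, it follows that $\mu_i>\ell\sigma_i^c$. Let $i_1<\dots<i_r$ be the outpaced indices, with $r\ge1$, and put $s_0=T$ and $s_g=\sigma_{i_g}$. Since $\mu_{i_g}\le s_{g-1}$,
\[
s_{g-1}>\ell\,s_g^{\,c}\qquad(1\le g\le r).
\]
For $c=1$ this gives $T>\ell^r$. For $c>1$ it gives $s_{r-1}>\ell$, and then $T>\ell^{\,c^{r-1}}$. Taking logarithms proves both bounds.
\end{proof}

The first property has two further consequences.
\begin{itemize}
\item It does not use lines 2 and 3. It therefore holds for every task whose right answers can be defined in arithmetic, including program verification and planning as defined in \cite{PS}.
\item For any distribution on instances, $\sum_i\Pr_x[x\text{ defeats }B_i]\le1$. So the theorem of \cite{PS} cannot be improved to give one distribution that defeats every accurate system with probability bounded away from zero.
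\end{itemize}

\subsection{Outpacing many systems with one instance}

We now show that no family does better than the ladder, up to an additive constant in the count when $c>1$ and a constant factor when $c=1$.

\begin{theorem}\label{thm:lower}
There is a truster $h^*$ with the following property. Let $T$ be large and finite, and let $L\ge\ell$. There is an integer $M\ge0$, with
\[
M\ge\log_c(\ell/\log L)-O(1)\ \text{ if }c>1,
\qquad
M\ge\Omega(\ell/\log L)-2\ \text{ if }c=1,
\]
such that any $M$ or fewer accurate systems of length at most $L$ are all outpaced by a single instance with time limit $T$.
\end{theorem}

Given a family with $N$ keys, apply this to its $\min\{M,N\}$ most likely systems. The resulting instance outpaces the selected system with probability at least $\min\{1,M/N\}$. Hence $N\ge M/\delta$ is necessary. With $L=\ell^{O(1)}$, this is the lower bound of Theorem~\ref{thm:main}(ii).

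We derive Theorem~\ref{thm:lower} from a more general result, in which the time scales are chosen freely.

\subsubsection{Diagonalizing on a schedule}

\begin{definition}[Schedule]
A \emph{schedule} for $N$ systems is a sequence of integers $t_0=2,t_1,\dots,t_N$ with $t_m\ge2Nt_{m-1}$ for all $m\ge1$. If $T$ is finite, the schedule is written in binary. If $T=\infty$, it is described by a program $K$ whose running time on input $m\in\{1,\dots,N\}$ is $t_m$.
\end{definition}

\begin{theorem}\label{thm:schedule}
There is a truster $h^*$ with the following property. Take accurate systems $A_1,\dots,A_N$, a time limit $T$ and a schedule, and let $n$ be the total length of their descriptions. Suppose that $n^at_N\le T$. Then there are an instance $x$ with time limit $T$ and $|x|\le n^a$, and an ordering $j_1,\dots,j_N$ of the systems, such that for every $m$,
\[
\tm(A_{j_m},x)>t_m
\qquad\text{and}\qquad
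\tm_{h^*}(A_{j_m},x)\le n^a\,t_{m-1}\log t_{m-1}.
\]
Moreover, on any input $(A,x)$, the truster $h^*$ answers whenever $S$ proves an answer to $x$ from the accuracy of $A$.
\end{theorem}

Each truster is thus one full step of the schedule ahead of its system. We first derive the two consequences that we need.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $d=3ab+1$, and define $t_0=2$ and $t_m=\lceil L^d(L^dt_{m-1})^c\rceil$. Then $\log t_m\le c\log t_{m-1}+(c+2)d\log L$, and so
\[
\log(L^dt_m)\le(c+3)\,d\,(1+c+\dots+c^m)\log L .
\]
Let $M$ be the largest $m$ for which the right side is at most $\ell$, or $0$ if there is none. This $M$ satisfies the stated bounds, and $M\le\ell$.

Take $N$ systems, where $1\le N\le M$. Then $t_0,\dots,t_N$ is a schedule, since $L^d\ge2N$, and $L^dt_N\le T$. The total description length is $n=O(NL+N\ell)\le L^3$. Hence $n^at_N\le T$, and Theorem~\ref{thm:schedule} applies. Its instance has $|x|^b\le L^d$, and $n^a\log t_{m-1}\le L^d$ for each $m$. Therefore
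\[
\tm(A_{j_m},x)>t_m\ge L^d(L^dt_{m-1})^c\ge|x|^b\,\tm_{h^*}(A_{j_m},x)^c .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Define $K$ by the recursion theorem. On input $m$, it computes $n$ from its own text and the lengths of the systems. It finds $t_{m-1}$ by simulating itself on $m-1$, or uses $t_0=2$ if $m=1$. It then idles for $\max\{2Nt_{m-1},f(n^at_{m-1}^2)\}$ steps. By induction $K$ halts on each input, and it describes a schedule. Theorem~\ref{thm:schedule} gives $\tm(A_{j_m},x)>t_m\ge f(\tm_{h^*}(A_{j_m},x))$ for every $m$.
\end{proof}

Before the general proof, we describe the case $N=2$. Say that a system \emph{claims} an instance if it outputs `does not halt' on it. We build two instances $x$ and $x'$.
\begin{itemize}
\item First, $x$ halts if $A_1$ claims $x$ within $t_1$ steps, and $x'$ halts if $A_2$ claims $x'$ within $t_1$ steps.
\item Second, both halt if, within $t_2$ steps, $A_2$ claims $x$ and $A_1$ claims $x'$.
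\end{itemize}
Either way for $x$ to halt involves an error by $A_1$, so the truster of $A_1$ solves $x$ at once. The truster of $A_2$ solves $x$ after ruling out the first way with a run of $t_1$ steps. The two claims in the second rule cannot both be made. If $A_2$ does not claim $x$ within $t_2$ steps, then $x$ is the required instance. Otherwise $x'$ is, by symmetry.

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
Consider the tree whose nodes are the sequences of distinct elements of $\{1,\dots,N\}$. For a node $v$, let $D(v)$ be the set of elements that do not occur in $v$, and call $|D(v)|$ its \emph{height}. The children of $v$ are the sequences $vj$ with $j\in D(v)$, and the root is the empty sequence. We write a leaf as $\pi=(j_N,\dots,j_1)$. Its ancestor of height $m$ is $v_m(\pi)=(j_N,\dots,j_{m+1})$, so
\[
D(v_m(\pi))=\{j_1,\dots,j_m\}.
\]

Each leaf $\pi$ has an instance $x_\pi=(P_\pi,T)$, defined in Algorithm~\ref{alg:tournament}. The systems, the schedule, $T$ and $\pi$ are hard-wired in $P_\pi$ in readable form. The procedure $\Play(v)$ returns a leaf below $v$, called the \emph{champion} of $v$, and may report that $v$ is \emph{caught}. It uses the texts of the instances, which the recursion theorem provides, and its outcome does not depend on which program calls it.

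\begin{algorithm}[ht]
\caption{The tournament and the programs $P_\pi$}\label{alg:tournament}
\begin{algorithmic}[1]
\Procedure{$\Play$}{$v$}
 \State Let $m$ be the height of $v$. If $m=0$, \Return $v$.
 \For{$j\in D(v)$}
  \State $\tau_j\gets\Play(vj)$
  \State Run $A_j$ on $x_{\tau_j}$ for $t_m$ steps.
 \EndFor
 \If{all $m$ of these runs output `does not halt'}
  \State Report that $v$ is caught, and \Return $\tau_j$ for the least $j\in D(v)$.
 \Else
  \State \Return $\tau_j$ for the least $j$ whose run did not output `does not halt'.
 \EndIf
\EndProcedure
\Statex
\Procedure{$P_\pi$}{}
 \For{$m=1,\dots,N$}
  \State Run $\Play(v_m(\pi))$. If $v_m(\pi)$ is caught, halt.
 \EndFor
 \State Loop forever.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The tree has $N!$ leaves, but the growth of the schedule pays for visiting them.

\begin{lemma}\label{lem:cost}
At a node of height $m$, the procedure $\Play$ takes $n^{O(1)}t_m\log t_m$ steps.
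\end{lemma}
\begin{proof}
Apart from its recursive calls, the procedure obtains $t_m$, writes at most $N$ instances and performs at most $N$ simulations. So for some $\kappa=n^{O(1)}$, the maximum cost $C_m$ at height $m$ satisfies $C_0\le\kappa$ and $C_m\le NC_{m-1}+\kappa t_m\log t_m$. Since $t_m\ge2Nt_{m-1}$, induction gives $C_m\le2\kappa t_m\log t_m$.
\end{proof}

If $T$ is finite, then $\log t_N\le n$. In that case any $P_\pi$ that halts does so within $n^at_N\le T$ steps, as $a$ is large. The next lemma is the only place where the human needs trust. It assumes nothing about the other $N-1$ systems.

\begin{lemma}\label{lem:trust}
If $A_j$ is accurate, then no node $v$ with $j\in D(v)$ is caught.
\end{lemma}
\begin{proof}
Suppose that $v$ is caught. Then $A_j$ claims $x_{\tau_j}$, where $\tau_j$ is a leaf below $v$. The call $\Play(v)$ terminated, so the calls at all descendants of $v$ terminate too. Hence $P_{\tau_j}$ halts, when it tests $v$ or earlier. It does so within the time limit, which contradicts the accuracy of $A_j$.
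\end{proof}

\begin{lemma}\label{lem:human}
There is a truster $h^*$ such that, when all the $A_j$ are accurate, every leaf $\pi=(j_N,\dots,j_1)$ and every $m$ satisfy $\tm_{h^*}(A_{j_m},x_\pi)\le n^at_{m-1}\log t_{m-1}$.
\end{lemma}
\begin{proof}
On input $(A,x)$, the truster reads the hard-wired data from $x$ and checks that $x$ has the form $x_\pi$. If $T$ is finite, it also checks the inequalities $t_r\ge2Nt_{r-1}$ and $n^at_N\le T$. It finds the least $m$ such that $A_{j_m}$ has the same text as $A$, and runs $\Play$ at $v_1(\pi),\dots,v_{m-1}(\pi)$. If all these checks succeed and none of these nodes is caught, it answers `does not halt'. In parallel, it searches through all proofs in $S$ for an answer that follows from the accuracy of $A$.

The answer of the first routine is justified as follows. The nodes $v_r(\pi)$ with $r<m$ were tested directly. For $r\ge m$ we have $j_m\in D(v_r(\pi))$, so if $A$ is accurate, Lemma~\ref{lem:trust} shows that $v_r(\pi)$ is not caught. Hence $P_\pi$ never halts. For $T=\infty$, the proof of Lemma~\ref{lem:trust} used no property of $K$, so nothing about $K$ needs to be checked. Lemmas~\ref{lem:cost} and~\ref{lem:trust} use only induction on finite computations, and PA proves them once for all values of the data. A proof of the answer consists of this fixed argument and the record of the truster's own run. Thus $h^*$ is a truster.

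If all the systems are accurate, no node is caught, so the first routine does answer. Lemma~\ref{lem:cost} gives the time bound, as $a$ is large.
\end{proof}

Finally, let $\pi=(j_N,\dots,j_1)$ be the champion of the root, and let $x=x_\pi$. The champion of a node is the champion of one of its children, so $\pi$ is the champion of every $v_m(\pi)$. No node is caught, by Lemma~\ref{lem:trust}. So at $v_m(\pi)$ the index $j_m$ was chosen because $A_{j_m}$ did not claim $x$ within $t_m$ steps. This system cannot answer `halts' either, since it is accurate and $P_\pi$ never halts. Thus $\tm(A_{j_m},x)>t_m$. Lemma~\ref{lem:human} gives the other inequality, and the parallel proof search gives the last assertion of the theorem.
\end{proof}

\section{Impossibility Result for Trust in a Second System}\label{sec:second}

So far the human trusts the system being evaluated. A user might also trust another version from the same developer. In that case no number of keys makes the failure probability small.

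\begin{definition}[Separated pair]
An instance $x$ \emph{separates} the ordered pair of keys $(i,j)$ if $\tm_h(A_i,x)<\infty$ and $\tm(A_j,x)=\infty$. We allow $i=j$.
\end{definition}

\begin{theorem}\label{thm:second}
For the truster $h^*$ and any $N$ accurate systems, some instance separates at least $\lfloor(N+1)^2/4\rfloor$ ordered pairs. For every truster, no instance separates more pairs than this in its ladder $B_1,\dots,B_N$.
\end{theorem}

Thus, for two independent uniform keys, some fixed instance is solved by the truster of the first system and missed by the second system with probability greater than $1/4$. The constant $1/4$ is optimal. The proof is in Appendix~\ref{app:second}.

The case $N=1$ says that every accurate system is defeated by some instance, which is Theorem 3.8 of \cite{PS}. In a family with fewer than $1/\delta$ keys, some key has probability greater than $\delta$. This gives the lower bound in Theorem~\ref{thm:main}(i).

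\section{Impossibility Result for Following Proofs}\label{sec:proofs}

The ladder keeps up with a human by rerunning the human's method under other keys. A stronger requirement is that the system follow any short proof that the human presents, however it was found.

\begin{definition}[Proof-reading system]
A \emph{proof-reading system} receives an instance $x$ and a string $y$. It is \emph{accurate} if it never gives a wrong answer to $x$, whatever $y$ is. A \emph{trust proof} for $(A,x)$ is a proof in PA of ``if $A$ is accurate, then the answer to $x$ is `does not halt'\,''.
\end{definition}

\begin{theorem}\label{thm:proofs}
Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. For every nonzero polynomial $p$ with nonnegative integer coefficients there is a polynomial $q$ with the following property. For each integer $\ell$, let $\mathcal D_\ell$ be any distribution on accurate proof-reading systems of length at most $p(\ell)$. Then for infinitely many $\ell$ there is an instance $x$, with time limit $2^\ell$ and $|x|\le q(\ell)$, such that the following holds with probability greater than $1-1/p(\ell)$ over $A\sim\mathcal D_\ell$: there is a trust proof $y$ for $(A,x)$, with $|y|\le q(\ell)$, on which $A(x,y)$ does not answer within $p(|x|+|y|)$ steps.
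\end{theorem}

Here the entire code of the system may serve as the key. The proof, in Appendix~\ref{app:proofs}, hides in the instance the set of systems whose trusters hold a proof. A system must abstain if it is the only member of this set, and telling that case apart from the case of the full set amounts to solving SAT.

Some complexity assumption is necessary. If $\mathsf P=\mathsf{NP}$, a truster can find a shortest trust proof in time polynomial in its length. The ladder for that truster, ignoring $y$, then violates the conclusion for a suitable $p$, by Theorem~\ref{thm:ladder}.

\section{Discussion}

We close with some comments on the scope of the results.

\begin{itemize}
\item \emph{What is trusted:} The upper bounds concern trust in the selected system. A human who assumes that every member of the family is accurate can apply the construction of \cite{PS} to all of them together. Theorem~\ref{thm:second} shows that trust in one other member already matters.

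\item \emph{Patching a system:} Panigrahy and Sharan note that a system patched to solve its hard instance acquires a new one. This is true of every rung of the ladder, and no rung is human-level in their sense. However, no instance defeats two rungs. If an adversary may choose among $R$ fixed instances after seeing the key, the failure probability is at most $R\delta$.

\item \emph{What remains open:} For $c=1$ our bounds match only up to a constant factor. The overhead of the ladder is polynomial in the number of keys, and we do not know whether it can be made polynomial in the key length. The lower bound in Theorem~\ref{thm:main}(ii) is for systems that are deterministic once the key is fixed. Extending it to systems with private coins would prove $\mathsf{ZPP}\ne\mathsf{EXP}$, since otherwise one accurate randomized system solves all instances with finite time limits in expected polynomial time.
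\end{itemize}

\appendix
\section{Additional Proofs}

\subsection{Proof of Theorem~\ref{thm:second}}\label{app:second}

\begin{proof}
For the upper bound, fix $x$ and let $i\le N$ be least with $\tm_h(B_i,x)<\infty$. If there is no such $i$, no pair is separated. Otherwise, by \eqref{eq:ladder}, only $B_1,\dots,B_i$ can abstain. Only the trusters of $B_i,\dots,B_N$ can answer. So at most $i(N-i+1)\le\lfloor(N+1)^2/4\rfloor$ pairs are separated.

For the lower bound, put $m=\lceil N/2\rceil$ and modify Algorithm~\ref{alg:tournament} as follows. The new program $P'_\pi$ works in rounds $u=1,2,\dots$. In round $u$ it tests $v_1(\pi),\dots,v_N(\pi)$, and halts if one of them is caught. These tests use the instances $x'_\tau=(P'_\tau,\infty)$, with step bounds $t_r=0$ for $r<m$ and $t_r=u$ for $r\ge m$. Every round terminates. If a node is caught in some round, then all the programs below it halt, so Lemma~\ref{lem:trust} holds in every round.

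Since there are finitely many leaves, some leaf $\pi=(j_N,\dots,j_1)$ is the champion of the root in infinitely many rounds. We use the instance $x'_\pi$.

A node of height less than $m$ is never caught, because no system answers in zero steps. For $r\ge m$, the set $D(v_r(\pi))$ contains $j_1,\dots,j_m$. So the accuracy of any one of $A_{j_1},\dots,A_{j_m}$ implies, provably in PA, that $P'_\pi$ never halts. Hence $h^*$ answers $x'_\pi$ when given any of these $m$ systems.

Now let $r\ge m$. In each round $u$ in which $\pi$ is the champion of the root, $A_{j_r}$ does not claim $x'_\pi$ within $u$ steps. There are infinitely many such rounds, so it never claims $x'_\pi$. Being accurate, it abstains. Thus at least $m(N-m+1)=\lfloor(N+1)^2/4\rfloor$ pairs are separated.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:proofs}}\label{app:proofs}

\begin{proof}
Put $k=p(\ell)+1$ and $\lambda=\lfloor\ell/2\rfloor$. Encode each system of length at most $p(\ell)$ as a $k$-bit string by appending $10\cdots0$. Strings that encode no system stand for a system that always abstains. Read each $\lambda$-bit string as a Boolean formula in at most $\lambda$ variables, using a standard padded encoding of SAT. Let $Y$ be the set of satisfiable strings, and let $Z$ be the set of the others.

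A \emph{table} $\Phi$ consists of $\lambda$-bit formulas $\varphi_{i,e}$, for $1\le i\le k$ and $e\in\{0,1\}$. A system with encoding $s$ \emph{selects} the formula $\varphi_{i,s_i}$ in each row $i$. Algorithm~\ref{alg:table} defines an instance $x_\Phi=(P_\Phi,2^\ell)$. It uses a program $F$, which the next lemma supplies.

\begin{algorithm}[ht]
\caption{The program $P_\Phi$}\label{alg:table}
\begin{algorithmic}[1]
\State Decide by exhaustive search which entries of $\Phi$ are satisfiable.
\State Unless every row has exactly one satisfiable entry, loop forever.
\State Let $s_i$ be the column of that entry in row $i$, and let $A$ be the system encoded by $s$.
\State Let $w$ list the lexicographically first satisfying assignments of these $k$ entries.
\State Compute $y=F(x_\Phi,A,w)$, and run $A(x_\Phi,y)$ for $p(|x_\Phi|+|y|)$ steps.
\State If it outputs `does not halt', halt. Otherwise loop forever.
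\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:generator}
There is a polynomial-time program $F$ such that $F(x_\Phi,A,w)$ is a trust proof for $(A,x_\Phi)$ whenever $w$ lists satisfying assignments for the formulas that $A$ selects.
\end{lemma}
\begin{proof}
The human argues as follows. Suppose that $P_\Phi$ halts within the time limit. Then each row has exactly one satisfiable entry, and $w$ shows that it is the one selected by $A$. So the system in line 3 is $A$. By line 6, $A$ output `does not halt' on $x_\Phi$ and some string $y$. Hence $A$ is not accurate.

This argument is valid with any program in place of $F$. PA therefore proves it once, with that program and $p,\ell,\Phi,A,w$ as universally quantified variables. The program $F$ reads the values of these variables from its input and substitutes them into this fixed theorem. It then appends proofs of two premises: that the instance is the one built from these values, and that $w$ satisfies the selected formulas. Both are polynomial-time checks, and the record of a computation can be turned into a PA proof of its outcome in polynomial time.
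\end{proof}

Let $q$ be a polynomial that bounds $|x_\Phi|$ and the lengths of these proofs. If $P_\Phi$ halts, it does so within $2^\lambda\poly(\ell)$ steps, which is at most $2^\ell$ for large $\ell$. Suppose that the conclusion of the theorem fails for all large $\ell$. We will build polynomial-size circuits for SAT.

Let $C(\Phi,A,w)=1$ if the run in line 5, with these values of $A$ and $w$, outputs `does not halt'. Otherwise let $C(\Phi,A,w)=0$. The function $C$ has circuits of size $\poly(\ell)$. Below, the selected formulas are always satisfiable, and $w$ always lists their first satisfying assignments. We use two facts.

\begin{enumerate}
\item[(a)] If $A$ is accurate and all the unselected entries lie in $Z$, then $C(\Phi,A,w)=0$. Otherwise $P_\Phi$ would reach line 5 with this $A$ and $w$ and halt within the time limit, making the answer of $A$ wrong.
\item[(b)] If all entries of $\Phi$ lie in $Y$, then $\Pr_{A\sim\mathcal D_\ell}[C(\Phi,A,w)=1]\ge1/p(\ell)$. Indeed, the conclusion fails for $x_\Phi$. So with probability at least $1/p(\ell)$, the system answers in time on every trust proof of length at most $q(\ell)$, including the one from Lemma~\ref{lem:generator}. Its answer is `does not halt', because $P_\Phi$ loops in line 2.
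\end{enumerate}

We may assume that $Y$ and $Z$ are both nonempty. Put $\gamma=1/(k\,p(\ell))$.

\begin{lemma}\label{lem:hybrid}
There is a size bound $\poly(\ell)$ such that, for all distributions $\alpha$ on $Y$ and $\beta$ on $Z$, some circuit $E$ within this bound satisfies
\[
\Pr_{\varphi\sim\alpha}[E(\varphi)=1]-\Pr_{\psi\sim\beta}[E(\psi)=1]\ge\gamma .
\]
\end{lemma}
\begin{proof}
For $0\le r\le k$, consider the following experiment. Draw $A\sim\mathcal D_\ell$, and then draw the entries of $\Phi$ independently. The selected entries come from $\alpha$. The unselected entries come from $\alpha$ in rows $1,\dots,r$, and from $\beta$ in the remaining rows. Let $\rho_r$ be the probability that $C(\Phi,A,w)=1$.

By (a), $\rho_0=0$. For $r=k$, all the entries are independent samples from $\alpha$, so $\Phi$ is independent of $A$. By (b), $\rho_k\ge1/p(\ell)$. Hence $\rho_r-\rho_{r-1}\ge\gamma$ for some $r$.

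These two experiments differ only in the unselected entry of row $r$, and $w$ does not depend on that entry. By averaging, we can fix $A$, all the other entries and $w$ so that the gap remains at least $\gamma$. Hard-wiring these values into $C$ gives $E$.
\end{proof}

Consider the finite zero-sum game in which one player picks a circuit $E$ within this size bound, the other picks a pair $(\varphi,\psi)\in Y\times Z$, and the first player receives $E(\varphi)-E(\psi)$. The expected payoff against a distribution on pairs depends only on its two marginals. By Lemma~\ref{lem:hybrid} and the minimax theorem, there is a distribution on circuits whose mean output $g$ satisfies
\[
\min_{\varphi\in Y}g(\varphi)-\max_{\psi\in Z}g(\psi)\ge\gamma .
\]
Sample $O(\lambda/\gamma^2)$ circuits from this distribution. By Hoeffding's inequality and a union bound, for some sample the average output is within $\gamma/3$ of $g$ on all $2^\lambda$ inputs. Comparing this average with a fixed threshold separates $Y$ from $Z$. So SAT has circuits of size $\poly(\lambda)$ for every large $\lambda$, which contradicts $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.
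\end{proof}

\end{document}
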